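# One Straggler Is Enough: Worst-Case Limits of Public-Loss Defenses in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sageflow scores local models on public data in order to resist adversaries without waiting for stragglers. Its guarantee assumes strong convexity, yet on neural networks it is about as accurate as an oracle that knows the adversaries. We determine what it costs to guarantee this on smooth non-convex losses. In our model, the parameters lie in a bounded convex set, $f$ of $N$ fast devices are adversarial, and the server queries device gradients and a public loss that is uniformly close to the true loss. Suppose that the oracle tolerates small gradient errors and that the public loss is accurate enough. Then stragglers alone, or adversaries alone, cost polynomially many queries. With both, a server that waits $W$ times for a single straggler needs $\binom Nf^{1/(W+1)}$ queries in the worst case. This many also suffice, up to factors polynomial in $N$ and the training length. The lower bound holds for every randomized server and every positive error level of the public loss. The hard model is one neuron, and the adversaries merely train honestly on genuine samples.

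## 1 Introduction

A federated learning (FL) server must cope with slow devices and with malicious ones. Sageflow, proposed by Park et al. [1], addresses both. It aggregates at fixed deadlines, uses late models when they arrive, and judges each model by its entropy and loss on public data.

The convergence theorem of [1] concerns strongly convex losses, but the experiments suggest more. On neural networks, Sageflow essentially matches *OracleSGD*, which is told who the adversaries are and averages the other devices [1, Supplementary Section E.2]. Can a better analysis, or a better use of the public loss, turn this observation into a theorem?

Convergence to a stationary point would not answer the question, since that point may be far worse than the oracle's model. The general hardness of non-convex optimization does not answer it either. We only ask the server to do as well as plain gradient descent over the benign devices.

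**Main contributions.** We consider a smooth loss on a bounded convex domain, exact local gradients, and a public loss with uniform error $\zeta>0$. The oracle reaches a small loss in $T$ rounds, even under small gradient errors. The server accesses the data only through queries. It may inspect all replies, evaluate any model in the domain, keep many models and roll back.

- We prove an **exponential lower bound with one straggler**. If $f$ of $N$ fast devices are adversarial, a server that waits $W$ times needs $\binom Nf^{1/(W+1)}/\mathrm{poly}(N)$ queries on instances of dimension $O(N^2/\zeta^2)$. With fewer, it is likely to end at loss at least $1-\epsilon$, while the oracle reaches $\epsilon$.
- We give a **matching server** for inverse-polynomially small $\zeta$. It uses stale gradients to audit speculative training. For a constant adversary fraction and a sufficiently large polynomial query budget, $\Theta(N/\log N)$ waits are necessary and sufficient.
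- We show that **the difficulty requires both issues**. At the same accuracy $\zeta$, $O(NT)$ queries suffice if either the straggler or the adversaries are absent.

**Related works.** Zeno, Zeno++ [2] and Bant [3] validate updates on server data, and their non-convex guarantees bound the gradient norm. Robust methods can also reach approximate local minima [4]. The authors of [5] obtain minimax rates for gradient estimation with clean server data, and [6] treats asynchronous Byzantine training for convex losses. None of these results compares the final non-convex loss with that of the oracle.

The standard Byzantine lower bounds [7, 8] concern servers without validation. They give error floors that vanish as heterogeneity and noise vanish. Our server has an arbitrarily accurate public loss, and our gap tends to one as the heterogeneity tends to zero. Closest in spirit are [9], which steers convergent aggregation rules to poor models, and [10], which damages training by reordering genuine data. Those attacks target particular training procedures. We know of no earlier superpolynomial lower bound for all servers with a public loss, and no earlier tight trade-off between queries and waiting.

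Several of our tools are borrowed. Chains of hidden directions come from [11, 12], and hiding a gradient inside a small error in function values follows [13]. Our server adapts the halving algorithm [14] in its list form [15], with the randomized rounding used in [16]. Using a server loss to find the right combination of device gradients appears in [3, 17].

## 2 Proposed Hard Instance and Matching Server

There are fast devices $1,\dots,N$ and one benign straggler, device $0$. An unknown set $A$ of $f$ fast devices is adversarial, and $B$ denotes the other fast devices. The objective is

$$F(\mathbf w)=\frac1{|B|+1}\sum_{k\in B\cup\{0\}}F_k(\mathbf w),\qquad \mathbf w\in\mathcal X, \tag{1}$$

where $\mathcal X$ is compact and convex, with Euclidean projection $\Pi$. The public loss is a fixed function satisfying $|F_{pub}-F|\le\zeta$ on $\mathcal X$. The server has two operations.

- A **query** at $\mathbf w\in\mathcal X$ returns $F_{pub}(\mathbf w)$ and a reply $\mathbf g_k$ from each fast device. Benign devices send $\nabla F_k(\mathbf w)$. Adversaries send anything, and may know everything except the server's future random choices.
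- A **wait** returns $\nabla F_0$ at all points queried so far.

An *$(M,W)$-server* is any randomized algorithm that outputs $\hat{\mathbf w}\in\mathcal X$ after at most $M$ queries and $W$ waits. It knows $\mathcal X$, the initial model $\mathbf w_0$ and all numerical parameters. Its computation is unrestricted.

**Definition 1** *A set $J$ of benign devices **succeeds** with parameters $(\eta,T,\Delta,\epsilon)$ if every sequence*

$$\mathbf w_{t+1}=\Pi\Big(\mathbf w_t-\frac{\eta}{|J|}\sum_{k\in J}\nabla F_k(\mathbf w_t)-\eta\,\mathbf e_t\Big),\qquad \|\mathbf e_t\|\le\Delta, \tag{2}$$

*starting at $\mathbf w_0$ satisfies $F(\mathbf w_T)\le\epsilon$.*

The oracle runs (2) with $J=B$, so it never waits.

### 2.1 Locks and Keys against Every Server

Fix $0\le W<\min\{f,N-f\}$ and $\epsilon,\zeta\in(0,1/4]$. Put

$$S=W+1,\qquad m=\lceil (N+1)/\epsilon\rceil,\qquad n=\lceil 4N/\zeta^2\rceil .$$

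A model is $\mathbf w=(\mathbf y,\mathbf z_1,\dots,\mathbf z_S)$, where $\mathbf y\in[0,1]^N$ and each $\mathbf z_j$ lies in the unit ball of $\mathbb R^n$. Training starts at $\mathbf w_0=0$.

The model is one neuron. On a sample $(\mathbf a,b)$, it gives the correct label probability $\phi(\langle\mathbf a,\mathbf w\rangle+b)$, and the loss is one minus this output. The activation is $\phi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right.

**1) Hidden information.** Split the fast devices into fixed blocks $I_1,\dots,I_S$ of sizes $f_j+b_j$, where

$$\textstyle\sum_j f_j=f,\qquad \sum_j b_j=N-f,\qquad f_j\ge\lfloor f/S\rfloor,\qquad b_j\ge\lfloor (N-f)/S\rfloor .$$

The adversaries in block $j$ form a uniformly random $f_j$-subset $A_j$, and $B_j=I_j\setminus A_j$. Draw uniform unit vectors $\mathbf v_1,\dots,\mathbf v_S\in\mathbb R^n$, the *keys*. All these choices are independent. Write $\kappa_j=\langle\mathbf v_j,\mathbf z_j\rangle$.

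**2) Gates.** Given integers $1\le h_j\le b_j$, define the affine functions

$$\Lambda_j=\sum_{k\in B_j}y_k-N\sum_{k\in A_j}y_k-h_j,\qquad \Gamma_j=2\kappa_j-2,\qquad \Lambda_0=\Gamma_0=0 .$$

We call these *gates*, and call the $\Lambda_j$ *locks*. For a gate $G$ and a linear function $\psi$ with values in $[-1,1]$ on $\mathcal X$, let

$$\ell[G,\psi]=1-\phi\Big(\frac1{N^2}\Big(G+\frac{1+\psi}2\Big)\Big). \tag{3}$$

When $G\le-1$, this loss equals $1$ and has zero gradient. When $G$ is near zero or above, it pushes $\psi$ upward.

**3) Data.** Each device holds $m$ samples, and $F_k$ is their average loss.

| Sample | Loss | Held by |
|---|---|---|
| Ordinary sample $k\in I_j$ | $\ell[\Lambda_{j-1},y_k]$ | device $k$, and also the straggler if $k\in A$ |
| Key sample $j\in\{1,\dots,S\}$ | $\ell[\Gamma_{j-1},\kappa_j]$ | the straggler |
| Exit sample | $\ell[\Lambda_S,\kappa_S]$ | every device |
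| Common sample | $1-\phi(2\kappa_S-\frac12)$ | every device, in all remaining slots |

Adversaries return the exact gradients of their datasets. The public loss is $F$ with one change: in key sample $j$, the second argument $\kappa_j$ is replaced by $0$ whenever $|\kappa_j|\le\zeta$.

Nearly all the loss comes from the common sample, which requires the last key. The fast benign devices reach that key by opening the locks in turn. An adversary's update improves a genuine sample of the straggler, so it lowers the public loss exactly as a benign update does. It also keeps the next lock closed. A wait exposes the adversaries of the current block only.

### 2.2 Speculation and Stale Audits against Adversaries

Our server treats all $V=\binom Nf$ subsets of $N-f$ fast devices as *candidates* for $B$. It grows a tree in which each node holds a model and a collection of candidates.

**1) Expansion.** To expand a node, query its model $\mathbf w$ and choose an orthonormal basis of the span of the replies. Then draw a uniformly shifted cubic grid of side $\Delta/\sqrt N$ in these coordinates. Group the node's candidates $C$ by the cell containing $\mathbf g_C=|C|^{-1}\sum_{k\in C}\mathbf g_k$. Each occupied cell, with center $\mathbf c$, gives a child holding that group and the model $\Pi(\mathbf w-\eta\mathbf c)$.

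**2) Audit.** Once the straggler's gradient at $\mathbf w$ has arrived, use the identity

$$\mathbf g_B=\frac{(|B|+1)\nabla F(\mathbf w)-\nabla F_0(\mathbf w)}{|B|}. \tag{4}$$

Estimate the coordinates of the right side by finite differences of $F_{pub}$ (Lemma 5), and select the child whose cell contains the estimate. If there is none, stop and output $\mathbf w_0$.

---
**Algorithm 1** Speculation with stale audits

Set $q=\lceil V^{1/(W+1)}\rceil$. The current node is initially the root, which has depth $0$, model $\mathbf w_0$ and all candidates.

1. **for** $j=1,\dots,W+1$ **do**
   - While some unexpanded node at or below the current node has depth less than $T$ and at least $V/q^j$ candidates, expand it.
   - If $j\le W$, wait. Then follow audits downward until the current node is unexpanded.
2. Among the nodes of depth $T$ at or below the current node, output the model with the least public loss.
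---

## 3 Complexity Analysis

**Assumption 1** *$F$ is $L$-smooth on $\mathcal X$. The set $\mathcal X$ has diameter at most $R$ and contains a ball of radius $1/2$.*

**Assumption 2** *The set $B$ succeeds with parameters $(\eta,T,\Delta,\epsilon)$.*

Theorems 1 and 3 are proved in Section A of the Supplementary Material, and Theorem 2 in Section B.

**Theorem 1** *Let $0\le W<\min\{f,N-f\}$, $\epsilon,\zeta\in(0,1/4]$ and $\eta>0$. Set*

$$T=(W+2)\lceil 2mN^5/\eta\rceil,\qquad \Delta=\frac1{10N^2\eta T}. \tag{5}$$

*The random instance of Section 2.1 with $h_j=b_j$ has dimension $O(N^2/\zeta^2)$ and the following properties.*

*(a) Assumption 1 holds with $L=24$ and $R=\sqrt{3N}$. Also $0\le F\le1$, and every reply, including those of adversaries, is within $6\epsilon$ of $\nabla F$.*

*(b) Both $B$ and $B\cup\{0\}$ succeed with parameters $(\eta,T,\Delta,\epsilon)$.*

*(c) Every $(M,W)$-server satisfies*

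$$\Pr\big[F(\hat{\mathbf w})<1-\epsilon\big]\le 2(M+1)(W+1)(N+3)^2\binom Nf^{-1/(W+1)}. \tag{6}$$

*The bound remains true if each query also returns, without naming the owners, the outputs on the key samples that define $F_{pub}$, and the exact output and gradient on every other sample.*

The last sentence covers entropy and any other score computed from predictions. It also covers backpropagation on any public set that omits the $W+1$ key samples. By (a), the heterogeneity assumption of [1] holds with $\rho_1=36\epsilon^2$, even for the adversaries.

**Theorem 2** *Suppose Assumptions 1 and 2 hold, $0\le f<N$, $W\ge0$, and*

$$0<\zeta\le\min\Big\{LR^2,\ \frac{\Delta^2}{10^4LR^2N^3T^2}\Big\}. \tag{7}$$

*Algorithm 1 uses at most $W$ waits and at most*

$$(W+2)\,T\,\Big\lceil\tbinom Nf^{1/(W+1)}\Big\rceil+(N+1)T$$

*queries. Against any adversary, $F(\hat{\mathbf w})\le\epsilon+2\zeta$ with probability at least $3/4$.*

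The parameters $L,R,T,\Delta$ in Theorem 1 do not depend on $\zeta$. We may therefore choose $\zeta$ to satisfy (7), and then both theorems apply to the same class. For fixed $\epsilon$ and fixed $\eta<1/L$, the quantities $T$, $1/\zeta$ and the dimension can all be polynomial in $N$. The two bounds then agree up to a polynomial in $N$.

With $h_j=b_j$, opening the locks takes every fast benign device. The next result shows that the hardness does not rely on this.

**Theorem 3** *Let $1\le f<N$, $1\le h\le N-f$ and*

$$p_h=\binom{N-f}{h}\Big/\binom Nh\le(1-f/N)^h .$$

*In the instance of Section 2.1 with $W=0$ and $h_1=h$, every set of at least $h$ benign devices succeeds with the parameters (5). Yet every $(M,0)$-server has $\Pr[F(\hat{\mathbf w})<1-\epsilon]\le2(M+1)p_h$.*

*Conversely, whenever all $h$-subsets of $B$ succeed, $\lceil2/p_h\rceil(T+1)$ queries and no waits give loss at most $\epsilon+2\zeta$ with probability at least $3/4$.*

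Thus, at a constant adversary fraction, a server that never waits needs exponentially many queries even if any half of the benign devices could train the model. Up to a factor $O(T)$, it can do no better than retraining on random subsets of devices.

## 4 Consequences

We go through the three scenarios tested in [1].

**Only stragglers.** If $f=0$, the server runs the oracle with $T$ queries and no waits.

**Only adversaries.** Without the straggler, $F$ is the average over $B$, so $\nabla F(\mathbf w)$ lies in the span of the replies. Under Assumption 1 and (7), Lemma 5 estimates it to within $6R\sqrt{NL\zeta}\le\Delta$. Under Assumption 2, the server therefore reaches loss $\epsilon$ with $(N+2)T$ queries, for any $f<N$.

**Both stragglers and adversaries.** Suppose the straggler's reply to a query from round $t$ becomes available in round $t+D$. A server that stops within $(W+1)D$ rounds can be simulated with $W$ waits, placed at the start of rounds $D,2D,\dots,WD$. This includes Sageflow with one projected full-batch local step. With $E$ local steps, each job can be replayed with $E$ queries, and each period needs $E$ waits.

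**Corollary 1** *Fix $r\in(0,1)$ and $C\ge1$, and let $f=\lfloor rN\rfloor$. There is $c>0$ such that the following holds for large $N$ and $W+1=\lfloor cN/\log N\rfloor$. On the instance of Theorem 1, any server that makes at most $N^C$ queries and stops within $(W+1)D$ rounds has loss at least $1-\epsilon$ with probability at least $1-1/N$.*

*Proof.* We have $\log\binom Nf\ge c'N$ for some $c'=c'(r)>0$ and all large $N$. Taking $c=c'/(C+5)$ gives $\binom Nf^{1/(W+1)}\ge N^{C+5}$. Now apply (6). ∎

The server thus needs $\Omega(DN/\log N)$ rounds, whereas the oracle's running time does not depend on $D$. Conversely, $O(N/\log N)$ waits give $q\le N$ in Algorithm 1.

Strong convexity removes this obstacle. In the unconstrained setting of [1], with exact local gradients, the server can simply keep the one-step model with the least public loss. By [1, Lemma 1], its error contracts to $\rho_1/(2\mu)+2\zeta/(\eta\mu)$ with no waiting, where $\mu$ is the strong convexity constant.

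## 5 Conclusion

In this query model, no defense with a polynomial budget can both avoid waiting and guarantee the oracle's loss on smooth non-convex problems. The optimal query budget with $W$ waits is $\binom Nf^{1/(W+1)}$, up to polynomial factors.

This is a worst-case statement and does not contradict the experiments of [1]. The instance uses a bounded domain and an activation with a flat region, and the server cannot read raw samples or change the devices' loss. The upper bound counts queries, and its bookkeeping can take exponential time. It remains open whether the same trade-off can be attained with computation polynomial in the number of queries and the dimension.

## References

[1] J. Park, D.-J. Han, M. Choi, J. Moon. Sageflow: Robust federated learning against both stragglers and adversaries. NeurIPS, 2021.

[2] C. Xie, S. Koyejo, I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. ICML, 2019. Zeno++: Robust fully asynchronous SGD. ICML, 2020.

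[3] G. Molodtsov et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614.

[4] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. ICML, 2019.

[5] W. Liu et al. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.

[6] T. Dahan, K. Y. Levy. Weight for robustness: A comprehensive approach towards optimal fault-tolerant asynchronous ML. arXiv:2501.09621.

[7] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.

[8] B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179.

[9] E. M. El Mhamdi, R. Guerraoui, S. Rouault. The hidden vulnerability of distributed learning in Byzantium. ICML, 2018.

[10] I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.

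[11] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[13] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[15] S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. COLT, 2023.

[16] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.

[17] J. Regatti, H. Chen, A. Gupta. ByGARS: Byzantine SGD with arbitrary number of attackers. arXiv:2006.13421.

[18] T. Tkocz. An upper bound for spherical caps. American Mathematical Monthly, 2012.

# Supplementary Material

## A Proof of Theorems 1 and 3

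### A.1 Additional Notations for Proof

Consider the instance of Section 2.1 with arbitrary $h_j$. Note that $N\ge2$ and $S\le N/2$. Put

$$\omega_j=(A_j,\mathbf v_j),\qquad p=\max_j\binom{b_j}{h_j}\Big/\binom{b_j+f_j}{h_j}\ \ge\ 2^{-N}.$$

A point *touches level $j$* if $\Lambda_j>-1$ or $|\kappa_j|>\zeta$ there. *Phase $j$* of a run is the part during which exactly $j-1$ waits have been made.

### A.2 Key Lemmas and Proofs

**Lemma 1** *Theorem 1(a) holds, and $|F_{pub}-F|\le\zeta$. Moreover, $F\le\epsilon$ when $\kappa_S\ge3/4$, and $F\ge1-\epsilon$ when $\kappa_S\le1/4$.*

*Proof.* We have $0\le\phi'\le3/2$, and $\phi'$ is $6$-Lipschitz. In each sample of the form (3), $G$ and $\psi$ involve disjoint coordinates and $\|\nabla G\|^2\le N^3$. So the argument of $\phi$ has gradient norm at most $\sqrt{N^3+1/4}/N^2\le1$. For the common sample this norm is $2$. Hence every sample loss lies in $[0,1]$, is $24$-smooth, and has gradient norm at most $3$.

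Each dataset has at most $f+S+1\le N+1\le\epsilon m$ samples other than the common one. Any two local gradients therefore differ by at most $6\epsilon$, and so each is within $6\epsilon$ of $\nabla F$. The common loss is $0$ for $\kappa_S\ge3/4$ and $1$ for $\kappa_S\le1/4$, which gives the two bounds on $F$.

The change defining $F_{pub}$ moves each output by at most $\frac32\cdot\zeta/(2N^2)\le\zeta$. Finally, $\mathcal X$ has diameter $\sqrt{N+4S}\le\sqrt{3N}$ and contains the ball of radius $1/2$ around $(\frac12\mathbf 1,0,\dots,0)$. ∎

**Lemma 2** *Let $J\subseteq B\cup\{0\}$. If $0\in J$, or if $|J\cap B_j|\ge h_j$ for all $j$, then $J$ succeeds with the parameters (5).*

*Proof.* Put $\beta=\eta T\Delta=1/(10N^2)\le1/40$, and consider any sequence (2).

*Step 1: progress is almost monotone.* Let $\psi$ be either $y_k$ for some $k\in B$, or some $\kappa_j$. Let $u_t$ be the component of $-|J|^{-1}\sum_{k\in J}\nabla F_k(\mathbf w_t)$ along the unit vector $\nabla\psi$. Every sample contributes a nonnegative amount to $u_t$. We claim that

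$$\psi(\mathbf w_t)\ge\min\Big\{\eta\sum_{s<t}u_s,\ 1-\beta\Big\}-t\eta\Delta\qquad(0\le t\le T). \tag{8}$$

This holds at $t=0$. For the induction step it suffices to show

$$\psi(\mathbf w_{t+1})\ge\min\{\psi(\mathbf w_t)+\eta u_t-\eta\Delta,\ 1-\beta\}.$$

This is immediate for $y_k$, which is clipped to $[0,1]$, and for $\kappa_j$ when the projection does not move $\mathbf z_j$.

Suppose the projection does move $\mathbf z_j$. All gradients in that block are parallel to $\mathbf v_j$, and projection only shrinks $\mathbf z_j$. So the part of $\mathbf z_j$ orthogonal to $\mathbf v_j$ has norm at most $\beta$, both before and after projection. Before projection, the norm exceeds $1$, and the component along $\mathbf v_j$ is at least $-\beta$ by induction. That component must therefore be positive. After projection it is at least $\sqrt{1-\beta^2}\ge1-\beta$. This proves (8), and in particular $\psi\ge-\beta$ throughout.

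*Step 2: an open gate gives progress.* Call a gate *open* when its value is at least $-1/5$. Suppose a device in $J$ holds $\ell[G,\psi]$, with $\psi$ as in Step 1 and $G$ open. Every gate is at most $N-2$, so the argument of $\phi$ lies in $[1/(4N^2),1/4]$. On this interval, $\phi'(t)\ge4t\ge N^{-2}$. Since $|J|\le N$,

$$u_t\ge\frac1{mN}\cdot\frac1{N^2}\cdot\frac1{2N^2}=\frac1{2mN^5}.$$

Let $\tau=\lceil2mN^5/\eta\rceil$. By (8), if $G$ is open from time $t_0$ on, then $\psi\ge1-2\beta$ from time $t_0+\tau$ on.

*Step 3: the gates open in turn.* Suppose $0\in J$. The gate $\Gamma_0$ is always open, and $\kappa_j\ge1-2\beta$ gives $\Gamma_j\ge-4\beta\ge-1/5$. Applying Step 2 to the key samples in order gives $\kappa_S\ge1-2\beta$ from time $S\tau$ on.

Suppose instead $0\notin J$. No sample held in $J$ pushes up a coordinate $y_k$ with $k\in A$, so these coordinates stay at most $\beta$. If $\Lambda_{j-1}$ is open from time $(j-1)\tau$ on, then Step 2 gives $y_k\ge1-2\beta$ for all $k\in J\cap B_j$ from time $j\tau$ on. From then on,

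$$\Lambda_j\ge-2\beta h_j-N^2\beta\ge-2N^2\beta=-1/5 .$$

By induction, $\Lambda_S$ is open from time $S\tau$ on. The exit sample then gives $\kappa_S\ge1-2\beta$ at time $(S+1)\tau=T$.

In both cases $\kappa_S\ge3/4$ at time $T$, and Lemma 1 applies. ∎

**Lemma 3** *A fixed point of $\mathcal X$ touches level $j$ with probability at most $2p$ over $\omega_j$.*

*Proof.* Let $Y\subseteq I_j$ index the $h_j$ largest coordinates of $\mathbf y$ in block $j$, with ties broken by index. Let $y_*$ be the least of them. Then $\sum_{k\in I_j}y_k\le h_j-1+Ny_*$. If $Y$ meets $A_j$, then $\sum_{k\in A_j}y_k\ge y_*$, and so $\Lambda_j\le-1$. Hence

$$\Pr[\Lambda_j>-1]\le\Pr[Y\subseteq B_j]\le p .$$

The spherical cap bound [18] states that $\Pr[\langle\mathbf v,\mathbf z\rangle>\zeta]\le e^{-n\zeta^2/2}$ for a uniform unit vector $\mathbf v\in\mathbb R^n$, any $\|\mathbf z\|\le1$ and $0\le\zeta<1$. Therefore $\Pr[|\kappa_j|>\zeta]\le2e^{-2N}\le2^{-N}\le p$. ∎

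**Lemma 4** *Every $(M,W)$-server has $\Pr[F(\hat{\mathbf w})<1-\epsilon]\le2(M+1)Sp$, even with the extra answers in Theorem 1.*

*Proof.* Fix the server's random seed, and count its output as one more query. Call a query in phase $j$ *quiet* if it touches no level $i\ge j$.

At a quiet query in phase $j$, we have $\Lambda_i,\Gamma_i\le-1$ for all $i\ge j$, and $\kappa_S\le1/4$. The following samples therefore have loss $1$ and gradient $0$:

- the ordinary samples of blocks after $j$;
- the key samples after $j$;
- the exit sample and the common sample.

The remaining ordinary samples, and the key samples before $j$, are determined by $\omega_1,\dots,\omega_{j-1}$. So is the public output of key sample $j$, because its argument $\kappa_j$ is replaced by $0$.

A fast device's reply is the same combination of sample gradients whether or not it is adversarial. The benign devices together hold each ordinary sample exactly once, so the multiplicities in $F_{pub}$ do not depend on $A$. Thus the whole answer to a quiet query in phase $j$ is a function of the point and $\omega_1,\dots,\omega_{j-1}$. The straggler's gradient at that point is a function of the point and $\omega_1,\dots,\omega_j$.

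Define a *surrogate run* by using these formulas at every query, quiet or not, with the budgets $M$ and $W$ enforced. If all queries of the surrogate run are quiet, it coincides with the real run, by induction on the operations.

In the surrogate run, everything before the $i$-th wait is determined by $\omega_1,\dots,\omega_{i-1}$, and is hence independent of $\omega_i$. Fix $l\le M+1$ and $i\le S$. By Lemma 3, the probability that query $l$ occurs in a phase at most $i$ and touches level $i$ is at most $2p$. A union bound shows that all queries are quiet, except with probability at most $2(M+1)Sp$.

There are at most $S$ phases, so a quiet output has $|\kappa_S|\le\zeta\le1/4$. By Lemma 1, its loss is at least $1-\epsilon$. ∎

### A.3 Proof of Theorem 1

The dimension is $N+Sn=O(N^2/\zeta^2)$. Parts (a) and (b) are Lemmas 1 and 2.

For (c), put $a=\lfloor f/S\rfloor$ and $b=\lfloor(N-f)/S\rfloor$. Since $h_j=b_j$ and $\binom{x+y}{x}$ increases in both $x$ and $y$, we have $1/p\ge\binom{a+b}{a}$.

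Let $\Phi(x,y)=(x+y)^{x+y}/(x^xy^y)$ for positive integers $x,y$. The ratio $\binom{x+y}{x}/\Phi(x,y)$ is the largest point probability of the binomial distribution with $x+y$ trials and mean $x$. It therefore lies between $1/(x+y+1)$ and $1$. Also $\Phi(Sx,Sy)=\Phi(x,y)^S$. Hence

$$\binom Nf^{1/S}\le\binom{S(a+b+2)}{S(a+1)}^{1/S}\le\Phi(a+1,b+1)\le(a+b+3)\binom{a+b+2}{a+1}.$$

Since $(a+1)(b+1)\ge a+b+1$, the last binomial coefficient is at most $(a+b+2)\binom{a+b}{a}$. Thus $p\le(N+3)^2\binom Nf^{-1/S}$, and Lemma 4 gives (6). ∎

### A.4 Proof of Theorem 3

Here $S=1$ and $p=p_h$. A set of at least $h$ benign devices either contains the straggler or contains $h$ members of $B$. Lemmas 2 and 4 give the first part.

For the converse, draw $\lceil2/p_h\rceil$ independent uniform $h$-subsets of the fast devices. Run (2) on the replies of each subset with $\mathbf e_t=0$, and output the final model with the least public loss. With probability at least $1-e^{-2}>3/4$, some subset lies in $B$, and its run ends at loss at most $\epsilon$. The selection loses at most $2\zeta$. ∎

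## B Proof of Theorem 2

### B.1 Key Lemma and Proof

**Lemma 5** *Suppose Assumption 1 holds and $0<\zeta\le LR^2$. For $\mathbf w\in\mathcal X$ and at most $N$ unit vectors $\mathbf u$, all the numbers $\langle\nabla F(\mathbf w),\mathbf u\rangle$ can be estimated to within $6R\sqrt{L\zeta}$ using $N+1$ queries.*

*Proof.* Let $\mathbf o$ be the center of a ball of radius $1/2$ in $\mathcal X$, and let $s=\sqrt{\zeta/(LR^2)}\le1$. The points

$$\mathbf w'=\mathbf w+s(\mathbf o-\mathbf w),\qquad \mathbf w_{\mathbf u}=\mathbf w+s(\mathbf o+\mathbf u/2-\mathbf w)$$

lie in $\mathcal X$, within distance $sR$ of $\mathbf w$. By smoothness,

$$\Big|F(\mathbf w_{\mathbf u})-F(\mathbf w')-\frac s2\langle\nabla F(\mathbf w),\mathbf u\rangle\Big|\le Ls^2R^2 .$$

So the estimate $\frac2s\big(F_{pub}(\mathbf w_{\mathbf u})-F_{pub}(\mathbf w')\big)$ has error at most $2LsR^2+4\zeta/s=6R\sqrt{L\zeta}$. ∎

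### B.2 Proof of Theorem 2

*Number of queries.* At the start of iteration $j$, the current node has depth $T$ or holds at most $V/q^{j-1}$ candidates. This is clear for $j=1$. For $j>1$, it holds because the node was left unexpanded in iteration $j-1$.

Nodes of equal depth hold disjoint collections of candidates. So iteration $j$ expands at most $q$ nodes at each depth, and at most $qT$ in total. Each audit increases the depth of the current node, so there are at most $T$ audits, each costing $N+1$ queries. The final comparison involves at most $q$ models, since $V/q^W\le q$. The total is at most $(W+1)qT+(N+1)T+q$, which is within the stated bound.

*Correctness of the audits.* Call a node *true* if $B$ is among its candidates. There is at most one true node at each depth. By (4) and Lemma 5, an audit estimates each coordinate of $\mathbf g_B$ to within $\xi=12R\sqrt{L\zeta}$.

The grid at a node is drawn after its replies and basis are fixed. Conditional on the past, the probability that some coordinate of $\mathbf g_B$ lies within $\xi$ of a cell wall is therefore at most $N\cdot2\xi/(\Delta/\sqrt N)$. Summing over the at most $T$ expanded true nodes and using (7) gives

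$$\frac{24N^{3/2}TR\sqrt{L\zeta}}{\Delta}\le\frac14 .$$

Outside this event, every audit of a true node selects the true child, so the current node is always true.

*Quality of the output.* In the last iteration the threshold $V/q^{W+1}$ is at most $1$, so the path of true nodes is extended to depth $T$. Each step on this path uses a cell center within $\Delta/2$ of $\mathbf g_B=|B|^{-1}\sum_{k\in B}\nabla F_k(\mathbf w)$. The path is thus a sequence of the form (2) with $J=B$. By Assumption 2, it ends at loss at most $\epsilon$. Selecting by public loss adds at most $2\zeta$. ∎
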